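# Accelerated Iterative Hard Thresholding with Sparse Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated iterative hard thresholding (AIHT) is particularly cheap when the sampling matrix is sparse. Its guarantee, however, assumes the restricted isometry property (RIP), which very sparse matrices lack. We ask how sparse the matrix can be. We study $M\times N$ matrices with independent symmetric ternary entries and $d$ non-zeros per column on average, and we choose the step-size by a line search over thresholded vectors. For $M$ a large constant multiple of $k\log N$, we show that $d$ of order $\sqrt k\log N$ suffices for every AIHT method to recover all $k$-sparse signals stably. When $N\ge M^2$ and $k\ge C\log^2N$, this is a factor $\sqrt k$ below what the RIP requires, and it is sharp: for $C\log N\le d\le c\sqrt k\log N$, AIHT with least squares acceleration, started from zero, fails on some signal. If the support is fixed in advance, then $d$ of order $\log N$ and $M$ of order $kd$ suffice, with an $\ell_1$ error bound. The results hold with high probability, and the number of iterations per digit of accuracy is at most polynomial in $k$.

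**Index Terms**

Compressed Sensing, Iterative Hard Thresholding, Sparse Matrices.

## 1. Introduction

In compressed sensing, a vector $x\in\mathbb R^N$ with at most $k$ non-zero entries is to be estimated from $M\le N$ noisy samples

$$y=\Phi x+e. \tag{1}$$

Iterative Hard Thresholding (IHT) [1] does this by repeating the update

$$\tilde x^{n+1}=H_k\big(x^n+\mu\Phi^T(y-\Phi x^n)\big), \tag{2}$$

where $H_k$ keeps $k$ entries of largest magnitude. Blumensath [2] calls a method *accelerated* IHT (AIHT) if it continues from any $k$-sparse $x^{n+1}$ whose residual is no larger than that of $\tilde x^{n+1}$. An example is Foucart's Hard Thresholding Pursuit (HTP) [3], which takes the least squares fit on the selected support.

Let $\alpha_{2k}$ and $\beta_{2k}$ be the best constants such that

$$\alpha_{2k}\|h\|^2\le\|\Phi h\|^2\le\beta_{2k}\|h\|^2 \tag{3}$$

for all $2k$-sparse $h$, where $\|\cdot\|$ is the Euclidean norm. It is shown in [2] that every AIHT method succeeds if $\beta_{2k}\le1/\mu<1.5\alpha_{2k}$. Later work has improved the constants for particular methods (see [4]), again under a two-sided RIP.

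The main practical advantage claimed in [2] is that AIHT only multiplies by $\Phi$ and $\Phi^T$. This is demonstrated on a matrix in which about one entry in a hundred is non-zero. Sparsity, however, conflicts with the RIP. Nelson and Nguyễn [5] proved that, for $k\ge2$ and $M<N/(64\log^3N)$, a small isometry constant forces a column with at least a constant times

$$\min\Big\{M,\ \frac{k\log(N/k)}{\log\big(M/(k\log(N/k))\big)}\Big\}$$

non-zero entries. The theorem in [2] and its computational argument thus pull in opposite directions. How sparse can $\Phi$ be before AIHT itself fails?

Existing theory does not appear to answer this. Expander matrices satisfy an $\ell_1$ analogue of the RIP and allow uniform recovery with $O(\log N)$ non-zeros per column [6]. Their decoders use linear programming or replace $\Phi^T$ by a median [7], and their noise bounds are in the $\ell_1$ norm. Guruswami, Manohar and Mosheiff [8] showed that very sparse random matrices with $M$ proportional to $N$ have nearly sparse null vectors. Lower bounds on $\alpha_{2k}$ alone are known under small-ball or moment assumptions [9], [10]. With $d$ non-zeros per column, though, the small-ball probability is at most $d/M$ and the kurtosis is $M/d$, so these bounds again need $d$ at least of order $k$.

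We answer the question for matrices with independent entries

$$\Phi_{aj}=\pm d^{-1/2}\ \text{ with probability } p/2 \text{ each},\qquad \Phi_{aj}=0\ \text{ otherwise},\qquad p=d/M\le1. \tag{4}$$

Throughout, we write

$$L=\log N,\qquad \Lambda=\frac{M}{kL},\qquad d_*=\frac{\sqrt k\,L}{\log\Lambda}. \tag{5}$$

In hypotheses, $C$ and $c$ denote sufficiently large and sufficiently small positive constants. "With high probability" means with probability $1-O(1/N)$.

Our main contribution is to identify $d_*$ as the threshold for uniform recovery when $\Lambda\ge C$ and $\mu$ is chosen by a line search. If $d\ge C\max(L,d_*)$, every AIHT method recovers every $k$-sparse signal (Theorem 1). If $CL\le d\le cd_*$, $N\ge M^2$ and $k\ge CL^2$, then HTP with the same line search fails on some signal (Theorem 3). For a support fixed in advance, $d\ge CL$ and $M\ge Ckd$ are enough (Theorem 2).

## 2. A Line Search for AIHT

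A row with $2k$ non-zero entries already gives $\beta_{2k}\ge2k/d$, so the steps allowed in [2] are very short. Long steps are nevertheless safe when they change only a few entries appreciably. A line search can find such steps.

Let $S$ be a set of $k$ indices containing the support of $x^n$, and put

$$g=\Phi^T(y-\Phi x^n),\qquad z=x^n+\mu g.$$

For $\mu\ge0$ and $0\le\ell\le k$, remove from $S$ the $\ell$ indices with smallest $|z_i|$, and add the $\ell$ indices outside $S$ with largest $|g_j|$. Ties are broken by index. Let $x(\mu,\ell)$ be the restriction of $z$ to the resulting set. We call $(\mu,\ell)$ *admissible* if no discarded entry of $z$ is larger in magnitude than a retained one. In that case $x(\mu,\ell)$ is an IHT update (2).

Let $D\ge0$ be the supremum of

$$\|y-\Phi x^n\|^2-\|y-\Phi x(\mu,\ell)\|^2$$

over admissible pairs. An *AIHT method with line search* starts from $x^0=0$ and repeats two steps:

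1) choose an admissible $\tilde x^{n+1}=x(\mu,\ell)$ that lowers the squared residual by at least $D/2$;

2) choose any $k$-sparse $x^{n+1}$ with $\|y-\Phi x^{n+1}\|\le\|y-\Phi\tilde x^{n+1}\|$.

Step 2) may do nothing, or may use the conjugate gradient or over-relaxation steps of [2]. In *HTP with line search*, $x^{n+1}$ is the least squares fit on the retained set, which becomes the next $S$.

The search needs no isometry constants and involves only $2k$ columns of $\Phi$. The order of the corresponding $2k$ magnitudes changes $O(k^2)$ times as $\mu$ grows, and between changes the squared residual is quadratic in $\mu$.

Let $\gamma_1\ge\gamma_2\ge\dots$ be the magnitudes of $g$ outside $S$. Let $\xi_1\le\dots\le\xi_k$ and $\zeta_1\le\dots\le\zeta_k$ be those of $x^n$ and $z$ on $S$. Then $(\mu,\ell)$ is admissible exactly when

$$\mu\gamma_i\ge\zeta_i\ \ (i\le\ell),\qquad \mu\gamma_i\le\zeta_i\ \ (\ell<i\le k). \tag{6}$$

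The admissible pairs therefore form a closed set. Since $\mu\gamma_i-\zeta_i$ is non-increasing in $i$, the admissible $\ell$ for each $\mu$ form a non-empty interval.

## 3. Theoretical Analysis

**Theorem 1:** Let $\Phi$ be drawn from (4), with $\Lambda\ge C$ and $d\ge C\max(L,d_*)$. With high probability, for all $k$-sparse $x$ and all $e$, every AIHT method with line search satisfies

$$\|x-x^n\|\le C\big(\exp(-cn/Q)\,\|y\|+\|e\|\big),\qquad Q=(1+kL/d)^3. \tag{7}$$

For HTP with line search one may take $Q=1+kL/d$.

Thus $M=O(k\log N)$ samples and $O(\sqrt k\log N)$ non-zeros per column suffice, and HTP with line search then needs $O(\sqrt k)$ iterations per digit. When $d$ is of order $k\log N$, the rate is constant, as in [2].

**Theorem 2:** Fix a set $T$ of $k$ indices, and let $\Phi$ be drawn from (4), with $d\ge CL$ and $M\ge Ckd$. With high probability, for all $x$ supported in $T$ and all $e$, every AIHT method with line search satisfies

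$$\|x-x^n\|_1\le C\sqrt k\,\big(\exp(-cn/Q)\,\|y\|+\|e\|\big),\qquad Q=k^3. \tag{8}$$

For HTP with line search one may take $Q=k^2$.

The algorithm does not know $T$, and step 2) may select any columns. If $x$ is not sparse, both theorems apply to its best $k$-term approximation $x_k$, with noise $e+\Phi(x-x_k)$.

The proofs replace the RIP by an upper bound of low order,

$$\|\Phi v\|^2\le1.1\|v\|^2\quad\text{for all $2s$-sparse } v, \tag{9}$$

where $1\le s\le k$, together with one of the lower bounds

$$\|\Phi h\|^2\ge0.9\|h\|^2\quad\text{for all $2k$-sparse } h, \tag{10}$$

$$\|\Phi h\|^2\ge0.9\,\frac{\|h_V\|_1^2}{|V|}\quad\text{whenever } 1\le|V|\le2k \text{ and } \operatorname{supp}h\subseteq T\cup V. \tag{11}$$

### A. Progress of the line search

Jain, Tewari and Dhillon [11] observed that a method which exchanges few indices needs only a low-order upper bound. They limit the number of exchanges explicitly. The next lemma obtains the same effect through $\mu$ alone, at points that need not be least squares fits. Put

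$$q=\lceil k/s\rceil,\qquad E_j=\sum_{i\le j,\ \gamma_i>1.5\xi_i}\gamma_i^2 .$$

The indices counted form an initial segment, so $E_j\ge(j/k)E_k$.

**Lemma 1:** Assume (9). Then $D\ge\|g_S\|^2/(16q)$. If $\|g_S\|^2\le10^{-4}E_s/q$, then also $D\ge E_k/(20q)$.

*Proof:* Splitting a $2sj$-sparse vector into $j$ disjoint pieces gives $\|\Phi v\|^2\le1.1j\|v\|^2$. For an admissible pair with $\mu>0$, let $\Delta=x(\mu,\ell)-x^n$. As $x(\mu,\ell)$ is a best $k$-term approximation to $z$, we have $\|\Delta-\mu g\|\le\|\mu g\|$. Hence

$$D\ge2\langle g,\Delta\rangle-\|\Phi\Delta\|^2\ge\|\Delta\|^2/\mu-\|\Phi\Delta\|^2. \tag{12}$$

On $S$, the vector $\mu g-\Delta$ consists of the discarded entries of $z$. Their norm is at most that of the added entries, which is $\|\Delta_{S^c}\|$. Thus $\mu\|g_S\|\le\sqrt2\|\Delta\|$. For $\mu=3/(4q)$, inequality (12) gives

$$D\ge0.175\|\Delta\|^2/\mu\ge\|g_S\|^2/(16q).$$

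For the second claim, consider the admissible pairs with $\mu\le3/4$ and $\mu\lceil\ell/s\rceil\le3/4$. Take the largest such $\mu$, which is at least $3/(4q)$, and then the largest $\ell$. Let $G=\sum_{i\le\ell}\gamma_i^2\ge E_\ell$. We show that

$$G\ge E_s/2,\qquad \mu G\ge 3E_k/(8q). \tag{13}$$

Suppose that $\mu=3/4$. By (6), each $i>\ell$ counted in $E_k$ satisfies $\zeta_i-\xi_i\ge\gamma_i/12$. Taking magnitudes and sorting do not increase Euclidean distances, so

$$E_k-E_\ell\le144\mu^2\|g_S\|^2=81\|g_S\|^2\le E_k/2.$$

This gives (13).

Suppose that $\mu<3/4$. Every admissible $(\mu',\ell')$ with $\mu<\mu'\le3/4$ has $\mu'\lceil\ell'/s\rceil>3/4$. By closedness, some admissible $(\mu,\ell')$ has $\mu\lceil\ell'/s\rceil\ge3/4$. It follows that

$$\mu\lceil(\ell+1)/s\rceil\ge3/4 .$$

This is clear if $\ell'\le\ell+1$. Otherwise $(\mu,\ell+1)$ is admissible, and it follows from the maximality of $\ell$. Consequently $\ell\ge s$ and $\mu\ell\ge3s/8$. Now (13) follows from $E_\ell\ge E_s$ and $E_\ell\ge(\ell/k)E_k$.

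We have $\|\Delta\|^2\ge\mu^2G$, so the hypothesis and (13) give $\sqrt q\,\mu\|g_S\|\le0.015\|\Delta\|$. Split $\Delta$ into its part on the $2\ell$ exchanged indices and the rest, which is a restriction of $\mu g_S$. Then

$$\|\Phi\Delta\|^2\le1.1\Big(\sqrt{3/(4\mu)}+0.015\Big)^2\|\Delta\|^2\le0.86\|\Delta\|^2/\mu .$$

By (12) and (13), $D\ge0.14\mu G\ge E_k/(20q)$. ■

**Lemma 2:** Let $x$ be supported in a set $T$ of size $k$. Put $h=x-x^n$ and $F=\|\Phi h\|^2$. Assume either (10), or (11) and $s=1$. If $\sqrt F>100\|e\|$ and $\|g_S\|^2\le10^{-4}F/q$, then $E_s\ge F/(5q)$. Under (10), moreover, $E_k\ge F/5$.

*Proof:* Let $U=T\setminus S$, $W=S\setminus T$ and $m=|U|=|W|$. We have

$$\langle g,h\rangle=\langle\Phi h+e,\Phi h\rangle\ge0.99F.$$

In both cases $\|h_S\|^2\le qF/0.9$, where under (11) we take $V=S$ and use $q=k$. Hence $|\langle g_S,h_S\rangle|\le0.02F$, and

$$\langle g_U,h_U\rangle\ge0.97F. \tag{14}$$

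In particular $m\ge1$.

Under (10), subtracting $0.9F$ from (14) and completing the square gives

$$
\begin{aligned}
0.07F&\le\langle g_U,h_U\rangle-0.81\big(\|h_U\|^2+\|h_W\|^2\big)\\
&\le\frac{\|g_U\|^2}{3.24}-0.81\|x^n_W\|^2
\le\frac1{3.24}\sum_{i\le m}\big(\gamma_i^2-1.62^2\xi_i^2\big)\le\frac{E_k}{3.24}.
\end{aligned}
$$

So $E_k\ge F/5$ and $E_s\ge F/(5q)$.

Under (11), taking $V=U\cup W$ gives

$$F\ge\frac{0.9}{2m}\big(\|h_U\|_1+m\xi_1\big)^2\ge\max\Big\{1.8\,\xi_1\|h_U\|_1,\ \frac{0.45}{k}\|h_U\|_1^2\Big\}.$$

By (14), $\gamma_1\|h_U\|_1\ge0.97F>0$. Therefore $\gamma_1>1.5\xi_1$ and $E_1=\gamma_1^2\ge F/(5k)$. ■

### B. Properties of the random matrix

Let $\phi_j$ be column $j$ of $\Phi$, let $R_j$ be its support, and let $R(V)=\bigcup_{j\in V}R_j$.

**Lemma 3:** For fixed $v$, the probability that $\|\Phi v\|^2>1.05\|v\|^2$ is at most $\exp(-d/3000)$. If $d\ge CsL$, then (9) holds with high probability.

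*Proof:* Let $\|v\|=1$. Given the positions of the non-zeros, $(\Phi v)_a$ is a sum with independent random signs. Its variance $\sigma_a^2$ is at most $1/d$ and has mean $1/M$. Its even moments are at most those of a Gaussian of the same variance. By this and convexity, the conditional mean of $\exp(d(\Phi v)_a^2/100)$ is at most

$$(1-d\sigma_a^2/50)^{-1/2}\le1+0.01016\,d\sigma_a^2 .$$

The rows are independent, so $\mathbb E\exp(d\|\Phi v\|^2/100)\le\exp(0.01016d)$. Markov's inequality gives the first claim.

For the second, apply this to a $0.02$-net of the unit sphere on each support of size $2s$. These nets have at most $(101N)^{2s}$ points in total, and $1.05/0.98^2<1.1$. ■

The next lemma is the source of the square root.

**Lemma 4:** If $\Lambda\ge C$ and $d\ge C\max(L,d_*)$, then (10) holds with high probability.

*Proof:* We bound a truncated energy from below, revealing the columns in order of decreasing coefficient size. Let $\theta=5/\sqrt d$, and define

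$$\psi(t)=t^2-(|t|-\theta)_+^2,\qquad \Psi(h)=\sum_a\psi\big((\Phi h)_a\big).$$

The Huber function $\psi$ is convex, its derivative is $2$-Lipschitz, and

$$|\psi'|\le2\theta,\qquad (\psi')^2\le4\psi,\qquad t^2-\frac{t^4}{16\theta^2}\le\psi(t)\le t^2.$$

Expanding the fourth moment gives

$$\sum_a\mathbb E(\Phi h)_a^4\le\|h\|_4^4/d+3\|h\|^4/M. \tag{15}$$

Hence $\mathbb E\Psi(h)\ge\|h\|^2-0.01$ whenever $\|h\|\le1$.

Let $\mathcal N$ be the set of $2k$-sparse vectors with norm at most one and entries in $N^{-3}\mathbb Z$. At most $N^{5j}$ of them are $j$-sparse. For $h\in\mathcal N$, let $h^i$ keep its $2^i-1$ largest entries. For $0\le i\le\lfloor\log_2(2k)\rfloor$, put $w^i=h^{i+1}-h^i$ and $\lambda_i=\|w^i\|_\infty$. Since $\lambda_i$ is the $2^i$-th largest magnitude in $h$,

$$\lambda_i\le2^{-i/2},\qquad \sum_i2^i\lambda_i^2\le2. \tag{16}$$

The pair $(h^i,w^i)$ takes at most $N^{10\cdot2^i}$ values. Put $\tau_i=12\cdot2^iL$. An estimate that fails with probability at most $\exp(-\tau_i)$ for each pair therefore holds, with high probability, for all pairs and all $i$.

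Fix a pair, let $u=\psi'(\Phi h^i)$ entrywise, and write

$$\Psi(h^{i+1})-\Psi(h^i)=X_i+Y_i,\qquad X_i=\langle u,\Phi w^i\rangle .$$

The supports of $h^i$ and $w^i$ are disjoint, so $u$ and $\Phi w^i$ are independent. Thus $\mathbb EX_i=0$ and $\sum_i\mathbb EY_i=\mathbb E\Psi(h)$.

The remainder $Y_i$ is a sum over rows of independent terms $Y_{ia}\in[0,(\Phi w^i)_a^2]$. By Maurer's inequality for non-negative summands [12], with probability at least $1-\exp(-\tau_i)$,

$$Y_i\ge\mathbb EY_i-\Big(2\tau_i\sum_a\mathbb EY_{ia}^2\Big)^{1/2}.$$

By (15) and $2^i\le2k$, this gives

$$Y_i\ge\mathbb EY_i-2^i\lambda_i^2\sqrt{24(L/d+6/\Lambda)}\ge\mathbb EY_i-0.005\cdot2^i\lambda_i^2. \tag{17}$$

For $X_i$, take $K=6000$ and $\sigma=K2^{i/2}\sqrt k\,L$. If $d\ge20Kd_*$, then

$$\sigma|u_aw^i_j|/\sqrt d\le10K\sqrt k\,L/d\le\tfrac12\log\Lambda .$$

Using $\cosh t-1\le t^2\exp(|t|)/2$ and $\|u\|^2\le4\Psi(h^i)$, we obtain

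$$\log\mathbb E[\exp(-\sigma X_i)\mid\Phi h^i]\le p\sum_{a,j}\Big(\cosh\frac{\sigma u_aw^i_j}{\sqrt d}-1\Big)\le\frac{2\sigma^2\sqrt\Lambda}{M}\Psi(h^i).$$

By Markov's inequality, with probability at least $1-\exp(-\tau_i)$,

$$-X_i\le\frac{2^{i/2}}{\sqrt k}\Big(\frac{12}K+\frac{2K}{\sqrt\Lambda}\Psi(h^i)\Big)\le\eta_i\big(1+\Psi(h^i)\big),\qquad \eta_i=\frac{0.002\cdot2^{i/2}}{\sqrt k}. \tag{18}$$

Here $\sum_i\eta_i\le0.01$. Combining (17) and (18),

$$\Psi(h^{i+1})\ge(1-\eta_i)\Psi(h^i)+\mathbb EY_i-\eta_i-0.005\cdot2^i\lambda_i^2 .$$

We iterate this, using (16) and $\mathbb EY_i\ge0$. For all $h\in\mathcal N$,

$$\|\Phi h\|^2\ge\Psi(h)\ge0.99\,\mathbb E\Psi(h)-0.02\ge0.99\|h\|^2-0.03 .$$

Finally, rounding a $2k$-sparse unit vector towards zero gives a point of $\mathcal N$ at $\ell_1$ distance at most $N^{-2}$. Every column has norm at most $\sqrt N$, so the image moves by at most $1/N$. As $N$ is large, (10) follows. ■

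**Lemma 5:** For fixed $T$, if $d\ge CL$ and $M\ge Ckd$, then (11) holds with high probability.

*Proof:* Let $\epsilon=0.005$. With high probability, for all $j$ and all $|V|\le2k$,

$$|R_j|\le(1+\epsilon)d,\qquad |R_j\setminus R(T\setminus\{j\})|\ge(1-\epsilon)d,\qquad |R(V)|\ge(1-\epsilon)d|V|.$$

Indeed, these counts are binomial, with means $d$, at least $(1-kp)d$, and at least $(1-kp)d|V|$. As $kp\le\epsilon/2$, Chernoff's inequality gives failure probabilities $\exp(-cd)$ and $\exp(-cd|V|)$, which allow a union bound.

We now use the ordering argument of [6]. Order $V$ by decreasing $|h_j|$, and let $\nu_j$ count the rows of $R_j$ that no earlier column of $V$ meets. The first $i$ values $\nu_j$ sum to at least $(1-\epsilon)di$. Apply the triangle inequality in each row, and then sum by parts:

$$\sqrt d\,\|\Phi h_V\|_1\ge\sum_{j\in V}(2\nu_j-|R_j|)|h_j|\ge(1-3\epsilon)d\|h_V\|_1 .$$

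Each column in $V$ meets $R(T\setminus V)$ in at most $2\epsilon d$ rows. On $\Omega=R(V)\setminus R(T\setminus V)$, the vectors $\Phi h$ and $\Phi h_V$ agree. Therefore

$$\|(\Phi h)_\Omega\|_1\ge(1-5\epsilon)\sqrt d\,\|h_V\|_1.$$

Since $|\Omega|\le(1+\epsilon)d|V|$, the Cauchy–Schwarz inequality gives (11). ■

### C. Proof of Theorems 1 and 2

For Theorem 1, take $s=\min(k,\lfloor cd/L\rfloor)\ge1$, so that $q\le C(1+kL/d)$. Lemmas 3 and 4 give (9) and (10). For Theorem 2, take $s=1$ and $q=k$. Lemmas 3 and 5 give (9) and (11).

The norm of $r^n=y-\Phi x^n$ never increases. Suppose that $\|r^n\|>101\|e\|$. Then $\sqrt F>100\|e\|$ and $F\ge0.98\|r^n\|^2$.

If $\|g_S\|^2>2\cdot10^{-5}F/q^2$, the first part of Lemma 1 gives $D\ge10^{-6}F/q^3$. Otherwise Lemma 2 applies and shows that $\|g_S\|^2\le10^{-4}E_s/q$. The second part of Lemma 1 then gives $D\ge F/(100q^2)$, and $D\ge F/(100q)$ under (10). For HTP we have $g_S=0$ after the first iteration, so only this second case occurs.

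With the stated values of $Q$, it follows that

$$\|r^n\|\le\max\big\{101\|e\|,\ \exp(-c(n-1)/Q)\|y\|\big\}.$$

Now $\|\Phi(x-x^n)\|\le\|r^n\|+\|e\|$. Inequality (10) gives (7), and (11) with $V=T\cup S$ gives (8). ■

## 4. Failure Below the Threshold

**Theorem 3:** For each $0<\delta\le0.01$ there are $C,c>0$ with the following property. Let $\Phi$ be drawn from (4), with

$$N\ge M^2,\qquad \Lambda\ge C,\qquad k\ge CL^2,\qquad CL\le d\le cd_* .$$

With high probability, $0<\alpha_{2k}\le\delta^2$, and there are a $k$-sparse $x$ and a set $S$ of size $k$ such that, for $y=\Phi x$:

1) $H_k(\Phi^Ty)$ is unique and has support $S$, and the least squares fit $\hat x$ on $S$ differs from $x$;

2) the update (2) leaves $\hat x$ unchanged for $0\le\mu\le1/(2\delta)$;

3) for every $\mu\ge0$, the update (2) either leaves $\hat x$ unchanged or strictly increases the residual.

So HTP started from zero reaches $\hat x$ in one iteration and stays there. This holds with line search, and with any positive step-sizes up to $1/(2\delta)$. Yet $y$ determines $x$, because $\alpha_{2k}>0$.

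The proof finds columns whose span nearly contains $\phi_1-\phi_2$ and is exactly orthogonal to $\phi_1+\phi_2$. In their presence, $\phi_2$ imitates $\phi_1$. Cancelling a column by averaging others that share its rows is the idea behind the tree vectors of [8], which are related there to a construction of Alon.

*Proof:* We write $o(1)$ for quantities that tend to zero uniformly as $C\to\infty$ and $c\to0$, with $\delta$ fixed. Each random event below holds with high probability.

*Step 1: injectivity.* Consider a minimal dependent set of $i\le2k$ columns. Its null vector has no zero entries and is determined, up to scale, by some $i-1$ rows. Condition on these rows. If another row is non-zero on the set, its random signs make it orthogonal to the null vector with probability at most $1/2$. Each other row is therefore orthogonal with probability at most

$$\tfrac12\big(1+(1-p)^i\big)\le\exp(-\min(1,ip)/4).$$

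Hence $\mathbb P(\alpha_{2k}=0)\le\sum_{i\le2k}N^{2i}\exp(-\min(M,id)/8)\le1/N$.

*Step 2: linking two columns.* Put

$$B=2/\delta,\qquad t=\lceil2Bd/\sqrt k\rceil,\qquad m=\lceil(Bd/t)^2\rceil\le k-1 .$$

Either $t=1$, or $t\le4Bd/\sqrt k\le4BcL/\log\Lambda$. In both cases the hypotheses give

$$t\le L,\qquad tL/d=o(1),\qquad d^2/M=o(1)L,\qquad p=o(1). \tag{19}$$

Let $R=R_1\cup R_2$, $P_1=R_1\setminus R_2$ and $P_2=R_2\setminus R_1$. By Chernoff's inequality, $R_1,R_2,P_1,P_2$ all have size $(1+o(1))d$. We condition on such $\phi_1,\phi_2$.

Call a column $j\ge3$ *idle* if it vanishes on $R$. Call it a *link* if it has exactly $2t$ non-zeros in $R$, of which $t$ lie in $P_1$ and agree with $\phi_1$, and $t$ lie in $P_2$ and agree with $-\phi_2$. The probabilities $\pi_0$ of being idle and $\pi$ of being a link satisfy

$$\pi_0\ge\exp(-6d^2/M)\ge N^{-0.1},\qquad \pi\ge\binom{|P_1|}{t}\binom{|P_2|}{t}\Big(\frac p2\Big)^{2t}\pi_0\ge\Big(\frac{d^2}{4Mt}\Big)^{2t}\pi_0 .$$

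If $t=1$, then $d^2\le M$, and $N\ge M^2$ gives $N\pi\ge\exp(-6)d^4/16\ge4m$. If $t\ge2$, then

$$2t\log\frac{4Mt}{d^2}\le2t\log\Lambda+2t\log\frac{64B^2L}{t}=o(1)L,$$

so $N\pi\ge N^{0.8}\ge4m$. Also $N\pi_0\ge4k$. Since $L/m=o(1)$, Chernoff's inequality provides at least $m$ links and $k$ idle columns.

Let $J$ consist of the first $m$ links, and let $H$ consist of $J$ and the first $k-1-m$ idle columns. A link has inner product $t/d$ with $\phi_1$ and $-t/d$ with $\phi_2$. Hence

$$\langle\phi_1+\phi_2,\phi_j\rangle=0\qquad(j\in H). \tag{20}$$

Given $J$, the number of its columns that meet a given row of $P_i$ is binomial with parameters $m$ and $t/|P_i|$. By (19), its mean is an arbitrarily large multiple of $L$. All these counts are therefore $(1+o(1))mt/d$. Moreover, every column $j\ge3$ has at most $6L$ non-zeros in $R$, since the mean number is at most $L$.

Write $\Phi=\Phi'+\Phi''$, where $\Phi'$ keeps the rows in $R$. The choices above depend only on $\phi_1$, $\phi_2$ and $\Phi'$. The entries outside $R$ of the columns $j\ge3$ thus still have their original independent distributions. By Chernoff's inequality and the bounds above,

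$$\|\phi''_j\|=1+o(1)\ \ (j\ge3),\qquad \|\phi_j\|=1+o(1)\ \ (\text{all } j),\qquad \langle\phi_i,\phi_j\rangle=o(1)\ \ (i\le2,\ j\ne i). \tag{21}$$

Let $b=\frac d{mt}\mathbf 1_J$, so that $\|b\|\le1/B$. The row counts give $\|\Phi'b-(\phi_1-\phi_2)\|=o(1)$. Deleting rows can only reduce a norm, so Lemma 3 gives $\|\Phi''b\|\le\sqrt{1.05}/B$. Therefore

$$\|\Phi b-(\phi_1-\phi_2)\|\le\delta, \tag{22}$$

which implies $\alpha_{2k}\le\delta^2$.

*Step 3: controlling the first iteration.* The Beck–Fiala theorem [13] states that if each element belongs to at most $r$ sets of a finite family, then the elements can be given signs so that every set has signed sum at most $2r-1$ in magnitude. We apply it to $J$. The sets are $J$ itself and, for each row of $R$, the columns of $J$ meeting that row. Thus $r=2t+1$.

Extend the resulting signs $\varepsilon_j$ by $1$ on $H\setminus J$ and by $0$ outside $H$. Within a row of $R$, all non-zero entries of links are equal, so

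$$\|\Phi'\varepsilon\|_\infty\le5t/\sqrt d,\qquad \Big|\sum_{j\in J}\varepsilon_j\Big|\le5t .$$

For $j\le2$ this gives $|\langle\phi_j,\Phi\varepsilon\rangle|\le5t^2/d=o(1)$. For $j\ge3$ it gives $|\langle\phi'_j,\Phi'\varepsilon\rangle|\le30tL/d=o(1)$.

For $j\ge3$, condition on $\phi''_j$, which has at most $2d$ non-zeros. Then $\sum_{i\ne j}\varepsilon_i\langle\phi''_j,\phi''_i\rangle$ is a sum of independent centred terms, one for each matrix entry involved. The terms are bounded by $1/d$ and have total variance at most $2k/M$. By Bernstein's inequality, the sum is $O(\Lambda^{-1/2}+L/d)=o(1)$ for all $j$ simultaneously. Altogether,

$$\|\Phi^T\Phi\varepsilon-\varepsilon\|_\infty=o(1).$$

Let $v=\varepsilon-b/2$ and $f=\Phi^T\Phi v$. The vector $v$ is supported on $H$, where $|v_j|\ge0.9$. By (20), (21), (22) and $\langle\phi_1,\Phi b\rangle=1$,

$$|f_j-\varepsilon_j|\le0.1\quad(j\ge3),\qquad f_2=-f_1=\tfrac12+o(1).$$

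We take

$$x=\lambda v+\mathbf 1_{\{1\}},\qquad S=H\cup\{2\},$$

with $\lambda$ sufficiently large in terms of $\Phi$. Then $\Phi^Ty=\lambda f+\Phi^T\phi_1$. Its $k-1$ largest entries lie in $H$, and the next two are entries $1$ and $2$. The magnitude of entry $2$ exceeds that of entry $1$ by $\|\phi_1\|^2+\langle\phi_1,\phi_2\rangle>0$. So $S$ is selected. As $x_1=1$ and $1\notin S$, claim 1) follows.

*Step 4: no step leaves $\hat x$ profitably.* We have $\hat x=\lambda v+w$, where $w$ is the least squares fit of $\phi_1$ on $S$. Neither $w$ nor the residual $r=\phi_1-\Phi w$ depends on $\lambda$, and (22) gives $\|r\|\le\delta$. By (20),

$$\langle\phi_1+\phi_2,r\rangle=\langle\phi_1+\phi_2,\phi_1\rangle-w_2\langle\phi_1+\phi_2,\phi_2\rangle .$$

Together with (21), this gives $|w_2-1|\le0.1$. All entries of $\hat x$ on $S$ therefore have magnitude at least $0.9$. The gradient $g=\Phi^Tr$ vanishes on $S$ and satisfies $\|g\|_\infty\le1.1\delta$. This proves claim 2).

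An update $\tilde x\ne\hat x$ must discard an index of $S$. If it discards one in $H$, then $\|x-\tilde x\|\ge0.9\lambda$. Its residual is then at least $0.9\lambda\sqrt{\alpha_{2k}}$, which exceeds $\delta$ for large $\lambda$.

Otherwise it exchanges index $2$ for a single index $j$. By (21),

$$\|\Phi(\tilde x-\hat x)\|=\|\mu g_j\phi_j-w_2\phi_2\|\ge0.8,$$

so its residual is at least $0.8-\delta>\delta$. This proves claim 3). ■

## 5. Discussion and Conclusion

With a line search, AIHT works on much sparser matrices than the RIP allows. For the ensemble (4), with $M$ a large constant multiple of $k\log N$, $N\ge M^2$ and $k\ge C\log^2N$, there are three distinct scales.

| Property | Order of non-zeros per column |
|---|---|
| RIP with a small constant | $k\log N$ is necessary [5] |
| Recovery of all $k$-sparse signals by every AIHT method with line search | $\sqrt k\log N$ is the threshold (Theorems 1 and 3) |
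| The same for all signals on a fixed support | $\log N$ is sufficient (Theorem 2) |

The last order is optimal when $N$ is polynomial in $k$. Indeed, if $d\le\frac14\log k$, some column of the support vanishes with probability at least $1-\exp(-\sqrt k)$.

The middle threshold is also the limit for uniform stability in the Euclidean norm. If $\alpha_{2k}\le\delta^2$, a decoder with error at most $K\|e\|$ for all $k$-sparse signals must have $K\ge1/\delta$. In the range of Theorem 3, AIHT with line search thus reaches, up to a constant factor in $d$, the limit for such stability by any decoder.

Several questions remain. We have not optimised the constants, and we do not claim that the iteration counts are sharp. The signal in Theorem 3 has a large dynamic range, and that theorem concerns the ensemble (4) with $N\ge M^2$. It does not exclude a smaller threshold for designed matrices, or for $N$ proportional to $M$ as in the experiment of [2]. Finally, our recovery guarantees use the line search of Section 2, and we do not know whether the normalised step-size used in [2] has the same threshold.
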